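# Surplus columns as a codebook: the exact risk of horseshoe factorization priors in sparse reduced-rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage priors for reduced-rank regression often factor the coefficient matrix with more columns than its rank, intending to switch the surplus off. We ask what the surplus does to the risk. For the horseshoe factorization prior of Chakraborty, Bhattacharya and Mallick with $k$ columns, we find the worst-case prediction risk of the $\alpha$-fractional posterior over matrices of rank $r$ with $s$ nonzero rows out of $p$. Under an ultrahigh-dimensional Gaussian design with $r^2\log k\ll k\ll s$, it is asymptotic to
$$
\frac{2s\log p}{\alpha\{1-(r/k)^{2/r}\}}.
$$
With the correct number of columns, $k=r$, it is of order $rs\log p$. Overfitting the rank therefore lowers the risk by a factor of order $\min(r,\log k)$, and the minimax rate is attained exactly when $r=O(\log k)$. The formula also holds for the ordinary posterior on the relevant predictors. The gain arises because the surplus columns can serve as a source code for the rows of the coefficient matrix.

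## 1 Introduction

When many responses are regressed on many predictors, it is common to assume that the $p\times q$ coefficient matrix has small rank $r$ and only $s$ nonzero rows. Bunea et al. (2012) obtained prediction error of order $qr+rs\log p$ by penalization. The minimax order is the smaller quantity $r(q+s)+s\log(ep/s)$ (She, 2017; Ma et al., 2020), because a relevant predictor has to be found only once. Methods that select single entries can pay for that search repeatedly, as Lounici et al. (2011) proved for the lasso. For one response and Gaussian design, the sharp minimax value of the normalized estimation error is $2s\log(p/s)$ (Su and Candès, 2016).

Bayesian methods often avoid choosing the rank by fitting too many columns and shrinking them (Bhattacharya and Dunson, 2011). The accompanying theory aims to show that the surplus does little harm (Alquier, 2013; Mauri and Dunson, 2026). Chakraborty et al. (2016), the work closest to ours, write the coefficient matrix as $BA^{\mathrm T}$, with Gaussian $A$ and independent horseshoe priors on the columns of $B$. For fixed $q$ they bound the risk of the fractional posterior by a multiple of $qr+rs\log p$. Their prior has no parameter shared along a row, so results for row-wise shrinkage (Bai and Ghosh, 2018; Zhang and Ghosh, 2019) do not apply to it. We know of no earlier lower bound for this prior, or analysis of how its risk depends on the number of columns.

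Here we ask whether a user who knew the rank should use it. In the worst-case sense the answer is no. We obtain the exact asymptotic risk of the overfitted prior, and it is smaller than that of the correctly specified prior by a factor that can be unbounded.

The constant comes from Gaussian rate–distortion theory. Sparse combinations of random vectors are known to be good source codes (Venkataramanan et al., 2014), and Akçakaya and Tarokh (2007) give a converse for a fixed dictionary. Sulam et al. (2020) study benefits of extra atoms for dictionary recovery. We borrow the random-coding and volume arguments of source coding, but two further steps are needed. The converse must allow the dictionary $A$ to depend on the signal. The upper bound must cover strong signals that already occupy all $k$ columns, leaving no obvious room for a code.

## 2 The horseshoe factorization

### 2.1 Model and prior specification

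We observe $X\in\mathbb R^{n\times p}$ and $Y=XC_0+E\in\mathbb R^{n\times q}$, where $E$ has independent $\mathrm N(0,1)$ entries. The prior $\Pi$ sets $C=BA^{\mathrm T}$, with $B\in\mathbb R^{p\times k}$ and $A\in\mathbb R^{q\times k}$. The columns $a_h$ of $A$ are $\mathrm N(0,I_q)$, and
$$
b_{jh}=\tau_h\xi_{jh}.
$$
Each $\tau_h$ is standard half-Cauchy. Each $\xi_{jh}$ is standard horseshoe, the product of a standard normal and a standard half-Cauchy variable. All these variables are independent. The default of Chakraborty et al. (2016) is $k=q$; we also allow $k>q$.

Write $\|\cdot\|$ for the Euclidean or Frobenius norm. For fixed $\alpha\in(0,1]$, the fractional posterior (Bhattacharya et al., 2019) is
$$
\Pi_{n,\alpha}(dC)\propto\exp(-\alpha\|Y-XC\|^2/2)\,\Pi(dC),
$$
and $\overline C$ denotes its mean.

### 2.2 Worst-case risk

Fix $T>0$. Let $\Theta$ contain the matrices with rank at most $r$, at most $s$ nonzero rows, and entries bounded by $T$. The loss is $\mathcal L(C)=\|XC-XC_0\|^2$. We call $u_n$ an *upper risk bound* if, for every $\eta>0$,
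$$
\sup_{C_0\in\Theta}\operatorname{pr}\Big\{\int\mathcal L\,d\Pi_{n,\alpha}>(1+\eta)u_n\Big\}\to0,
$$
and a *lower risk bound* if, for every $\eta>0$,
$$
\sup_{C_0\in\Theta}\operatorname{pr}\{\mathcal L(\overline C)>(1-\eta)u_n\}\to1.
$$
If both hold, we say that the worst-case risk is asymptotic to $u_n$. Since $\mathcal L(\overline C)\le\int\mathcal L\,d\Pi_{n,\alpha}$, this describes both the posterior mean and the posterior expected loss.

## 3 Concentration results

Our lower bounds rest on a geometric fact, proved in the supplement. It limits how much of a matrix each nonzero entry of $B$ can explain, even with the best choice of $A$. Let $\|B\|_0$ be the number of nonzero entries.

**Lemma 1.** *For every $\epsilon\in(0,1/2)$ there is $\epsilon_0\in(0,1)$ with the following property. If $1/\epsilon_0\le r\le k\le\epsilon_0s$, there is $\Xi\in\mathbb R^{s\times r}$ with $|\|\Xi\|^2-sr|\le\epsilon sr$ such that*
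$$
\|\Xi\|^2-\|\Xi-BA^{\mathrm T}\|^2\le r\{1-(r/k)^{2/r}\}\|B\|_0+\epsilon sr
$$
*for all $A\in\mathbb R^{r\times k}$ and all $B\in\mathbb R^{s\times k}$ with $\|B\|_0\le\epsilon_0sr$.*

All dimensions may depend on $n$. The following assumptions are in force from now on.

**Assumption 1** (Growth of the number of predictors). $(q+k)\log n=o(\log p)$ and $rs\log p=o(n)$.

**Assumption 2** (Dimensions of the factors). $1\le r\le\min(q,k)$, $q\le s$ and $k=o(s)$.

**Assumption 3** (Design). The entries of $X$ are independent $\mathrm N(0,1)$ variables, independent of $E$.

Assumption 1 describes a subexponential number of predictors and a modest number of responses. Assumption 2 prevents each relevant predictor from having a column of its own. Together they make the minimax order $s\log p$. There is no condition on the smallest signal or singular value.

**Theorem 1.** *Let $\alpha\in(0,1)$. If $k\to\infty$ and $r^2\log k=o(k)$, the worst-case risk is asymptotic to*
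$$
\frac{2s\log p}{\alpha\{1-(r/k)^{2/r}\}}.\tag{1}
$$
*Expression (1) is a lower risk bound whenever $k/r\to\infty$.*

For example, the theorem covers $\log p\asymp s\asymp n^{1/3}$, $k=q\asymp n^{1/4}$ and all $r\le n^{1/9}$.

The formula can be read informally as follows. A non-negligible entry of $B$ costs $\log p$ in log prior probability. With a good code of $k$ directions in the true row space, that entry removes a fraction $1-(r/k)^{2/r}$ of its row's squared error. It is worth adding only if that error exceeds (1) divided by $s$.

**Theorem 2.** *Let $\alpha\in(0,1)$. Then $2rs\log p/\alpha$ is an upper risk bound. For every $K>1$ there is $c_K>0$ such that $c_Krs\log p/\alpha$ is a lower risk bound whenever $k\le Kr$.*

Thus the order $rs\log p$ is attained when the rank is correctly specified. Under the conditions of Theorem 1, the default $k=q$ instead gives order $(1+r/\log q)s\log p$. The ratio of the two is of order $\min(r,\log q)$.

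**Corollary 1.** *Let $\alpha\in(0,1)$ and $k\to\infty$. A constant multiple of $s\log p$ is an upper risk bound if and only if $r=O(\log k)$. The worst-case risk is asymptotic to $2s\log p/\alpha$ if and only if $r=o(\log k)$.*

Even for fixed $q$, therefore, letting $k$ grow slowly removes the rank from the leading constant. When $k/r\to\infty$ but $r^2\log k$ is not $o(k)$, we only locate the risk between (1) and $2rs\log p/\alpha$.

### 3.1 Fractional and ordinary posteriors

Attach to each $C_0$ a set $S$ of exactly $s$ rows containing its nonzero rows. Write $C_S$ for these rows of $C$, and $X_S$ for the corresponding columns of $X$.

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold for $\alpha=1$ with the loss $\mathcal L(C)=\|X_S(C_S-C_{0S})\|^2$.*

The effect is thus not caused by tempering. Since $\|X_S^{\mathrm T}X_S/n-I\|_{\rm op}\to0$ in probability, the lower bounds also apply to the full estimation error $n\|\overline C-C_0\|^2$. At $\alpha=1$ we claim no upper bound for the error on the remaining rows.

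## Appendix

Lemmas S1–S5 are in the supplement. Fix an arbitrary sequence $C_0\in\Theta$ and put
$$
L=\log p,\qquad \lambda=\log(k/r),\qquad \psi=\frac{s}{1-e^{-2\lambda/r}},\qquad \kappa=\Big(\frac{\alpha n}{2L}\Big)^{1/2},
$$
with $\psi=\infty$ if $k=r$. Then
$$
\max\{1,r/(2\lambda)\}\le\psi/s\le1+r/(2\lambda).\tag{2}
$$
Set $M=\kappa C_S$, $M_0=\kappa C_{0S}$ and $\rho=\|M-M_0\|^2$.

We compare the posterior with a nonrandom measure. Let $Q$ be the product measure on $(A,B)\in\mathbb R^{q\times k}\times\mathbb R^{s\times k}$ under which each $a_h$ has the uniform probability distribution on the ball of radius 2, and each $b_{jh}$ has measure
$$
\mu(db)=\delta_0(db)+\frac{db}{p(1+b^2)}.
$$
Under $Q$, the symbol $M$ means $BA^{\mathrm T}$. Define
$$
Z=\int e^{-L\rho}\,dQ,\qquad dG=Z^{-1}e^{-L\rho}\,dQ.
$$
A sequence of sets $U\subset\mathbb R^{s\times q}$ is *negligible* if, for some $c>0$ and all large $n$,
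$$
\int_{M\in U}e^{cL\rho}\,dG\le e^{-csL}.
$$

### Proof of Theorems 1–3

*Upper bounds.* For every $\eta>0$, Lemma S1 shows that $\{\rho>(1+\eta)sr\}$ is negligible. Under the conditions of Theorem 1, Lemma S4 shows the same for $\{\rho>(1+\eta)\psi\}$. Lemma S2(a) gives the risk bounds.

*Lower bounds.* Fix $\eta\in(0,1/2]$ and $\epsilon\in(0,\eta/8)$. We construct matrices $M_0$ satisfying
$$
\|M_0\|^2-\|M_0-BA^{\mathrm T}\|^2\le(1-\eta)\|B\|_0+2\epsilon\|M_0\|^2\quad\text{for all }A,B.\tag{3}
$$
The first construction has $s$ equal rows of squared norm $1-\eta$. It satisfies (3), since only nonzero rows of $B$ contribute to the left side.

The second applies when $r\ge1/\epsilon_0$. Take $\Xi$ from Lemma 1, append $q-r$ zero columns, and multiply by $z^{1/2}$, where
$$
z=\min\{(1-\eta)\psi/(sr),\ \epsilon_0/4\}.
$$
If $\|B\|_0\le\epsilon_0sr$, Lemma 1 gives (3), because the appended coordinates can only decrease its left side. Otherwise that side is at most $\|M_0\|^2\le2zsr\le\|B\|_0/2$.

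In both constructions $\|C_0\|^2=O(srL/n)\to0$, so $C_0\in\Theta$. Lemmas S5 and S2(b) give
$$
\mathcal L(\overline C)\ge\big[\{1-(8\epsilon/\eta)^{1/2}\}^2-o_P(1)\big]\,2L\|M_0\|^2/\alpha.
$$

Suppose $k/r\to\infty$. By passing to subsequences, assume that $r$ is bounded or tends to infinity. If it is bounded, then $\psi\sim s$ and we use the first construction. Otherwise (2) gives $\psi=o(sr)$, and the second construction has $\|M_0\|^2\ge(1-\epsilon)(1-\eta)\psi$. Taking $\eta$ and $\epsilon/\eta$ small proves that (1) is a lower risk bound.

If $k\le Kr$, take $\eta=1/2$ and $\epsilon=1/64$. Use the first construction when $r<1/\epsilon_0$ and the second otherwise. By (2), $\|M_0\|^2/(sr)$ is bounded below by a positive constant depending only on $K$. ∎

### Proof of Corollary 1

Sufficiency in both statements follows from Theorem 1 and (2). For necessity, pass to a subsequence on which $r/\log k\to\infty$ for the first statement, or $r/\log k\ge c>0$ for the second. Pass to a further subsequence on which $k/r$ is bounded or diverges. If it is bounded, apply Theorem 2 and note that $r\to\infty$. If it diverges, apply Theorem 1 and $\psi/s\ge(1-k^{-2/r})^{-1}$. ∎

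## Supplementary material

### Convention

Statements hold for large $n$, and $o(\cdot)$ terms are deterministic. The assumptions imply that $s\to\infty$, that $s,q,k,L\le n$, and that $p$ exceeds every fixed power of $n$. The rows $M_0^{(j)}$ of $M_0$ have norm at most $n^{1/2}$. We repeatedly use
$$
n^{O(sq+sk)}p^{O(k)}=e^{o(sL)}.
$$
Let $e_1,\dots,e_r$ be orthonormal vectors whose span contains the rows of $M_0$, and let $P$ project onto that span.

We use three published results.

1. The standard horseshoe density lies between $c_0/(4+x^2)$ and $c_0/x^2$, where $c_0=(2/\pi^3)^{1/2}$. This follows from Theorem 1 of Carvalho et al. (2010).
2. The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $m^{1/2}+t$ of $n^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35).
3. For $m$ polynomials $f_i$ of degree at most 2 in $v\le m$ real variables, the vector $(1\{f_i>0\})_{i\le m}$ takes at most $2(4em/v)^v$ values (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3).

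### S.1 Proof of Lemma 1

Put $\delta=\epsilon/11$ and let $\Xi$ be standard Gaussian. Let $\operatorname{clip}$ truncate each entry to $[-H,H]$. By Markov's inequality, for $H=H(\delta)$ large and $\epsilon_0$ small, the event
$$
\sum_j\big|\|\Xi^{(j)}\|^2-r\big|\le\delta sr,\qquad\|\Xi-\operatorname{clip}\Xi\|^2\le\delta^2sr\tag{S1}
$$
has probability at least $1/2$.

The case $B=0$ is trivial. Suppose $B$ has $N$ nonzero entries, $1\le N\le\epsilon_0sr$. Let $J$ be its set of nonzero rows, and $u=|J|\le N$. Obtain $F$ from $(BA^{\mathrm T})_J$ by clipping and then rounding to a grid of mesh $\delta$. Clipping is a contraction, so on (S1),
$$
\|\Xi_J-F\|\le\|\Xi_J-(BA^{\mathrm T})_J\|+2\delta(sr)^{1/2}.\tag{S2}
$$

For small $\epsilon_0$, the number of supports of size $N$ is at most $(esk/N)^N\le e^{N\lambda+\delta sr}$. Given the support, $F$ is determined by the signs of $O_\delta(sr)$ quadratic polynomials in $N+kr\le2\epsilon_0sr$ variables. By result 3, it takes at most $e^{\delta sr}$ values when $\epsilon_0$ is small. For each $N$ there are thus at most $e^{N\lambda+2\delta sr}$ pairs $(J,F)$.

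Set $D=\exp\{-2(N\lambda+3\delta sr)/(ur)\}$. A ball of squared radius $Dur$ in $\mathbb R^{ur}$ has volume at most $(2\pi eD)^{ur/2}$. Where $\|\Xi_J\|^2\ge ur-\delta sr$, the density of $\Xi_J$ is at most $(2\pi e)^{-ur/2}e^{\delta sr/2}$. Hence, for a fixed pair,
$$
\operatorname{pr}\{\text{(S1) holds and }\|\Xi_J-F\|^2\le Dur\}\le e^{-N\lambda-5\delta sr/2}.
$$
The sum over all pairs and all $N$ is at most $sr\,e^{-\delta sr/2}<1/2$. Some $\Xi$ therefore satisfies (S1) and avoids all these balls.

For this $\Xi$, (S2) gives
$$
\|\Xi_J-(BA^{\mathrm T})_J\|^2\ge Dur-4\delta sr\ge ur\,e^{-2N\lambda/(ur)}-10\delta sr.
$$
The quantity in the lemma is therefore at most $ur\{1-e^{-2N\lambda/(ur)}\}+11\delta sr$. Finally, $1-x^{N/u}\le(N/u)(1-x)$ for $x\in[0,1]$, because $N\ge u$. ∎

### S.2 Comparison with the posterior

**Lemma S1.** *We have $Z\ge e^{-L\|M_0\|^2}$ and $Z\ge e^{-srL-o(sL)}$. For every $\eta>0$, the set $\{\rho>(1+\eta)sr\}$ is negligible.*

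*Proof.* The first bound comes from $B=0$. For the second, require
$$
a_l\in e_l+[0,n^{-5}]^q,\qquad b_{jl}\in\langle M_0^{(j)},e_l\rangle+[0,n^{-5}]\qquad(l\le r),
$$
and let the other entries of $B$ vanish. This set has $Q$-measure at least $p^{-sr}e^{-o(sL)}$, and $\rho\le1$ on it. The last claim follows because $Q$ has total mass $(1+\pi/p)^{sk}\le2$. ∎

**Lemma S2.** *Let $\alpha\in(0,1]$, with the loss of Theorem 3 when $\alpha=1$.*

*(a) If $t\ge s$ and $\{\rho>t\}$ is negligible, then $\int\mathcal L\,d\Pi_{n,\alpha}\le\{1+o_P(1)\}2Lt/\alpha$.*

*(b) If $\liminf\|M_0\|^2/s>0$ and $\{\|M\|>\epsilon\|M_0\|\}$ is negligible for a fixed $\epsilon\in(0,1)$, then*
$$
\mathcal L(\overline C)\ge\{(1-\epsilon)^2-o_P(1)\}2L\|M_0\|^2/\alpha.
$$

*Proof.* Write $D=C_S-C_{0S}$, $W=X_{S^c}C_{S^c}$ and
$$
\ell(C)=\exp\{\alpha(\|E\|^2-\|Y-XC\|^2)/2\}.
$$
Define the thresholding map $b^\circ=b\,1(|b|>n^{-3})$. If all $\|a_h\|\le2$, thresholding an $s\times k$ matrix $B$ changes $BA^{\mathrm T}$ by at most $1/n$ in norm. By result 1, the law of $(\sigma\xi)^\circ$, for standard horseshoe $\xi$, is

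- at most $n^{O(1)}\mu$ if $p\sigma\le n^3$;
- at least $n^{-O(1)}$ times the image of $\mu$ under thresholding if $p\sigma\in[n^{-3},2n^{-3}]$.

**Step 1: the denominator.** Let $\Pi_*$ be the measure $e^{-L\rho}\,d\Pi$ restricted to $\{\rho\le3sr,\ \|C_{S^c}\|\le1/n\}$. To bound its mass from below, impose for each $h$
$$
\|a_h\|\le2,\qquad p\kappa\tau_h\in[n^{-3},2n^{-3}],\qquad\|(\xi_{jh})_{j\notin S}\|\le4p.
$$
These conditions imply $\|C_{S^c}\|\le1/n$. On the first set, the Gaussian law dominates $n^{-O(q)}$ times the uniform law. The second has probability at least $n^{-O(1)}/p$. The third has probability at least $1-c_0>1/2$, since $\mathbb E\min(\xi^2,x^2)\le4c_0x$.

The second comparison above, applied to $\kappa B_S$, now shows that $\Pi_*$ has mass at least
$$
e^{-o(sL)}\int_{\rho\le2sr}e^{-L(\rho+2)}\,dQ\ge e^{-o(sL)}Z.
$$
The last inequality uses Lemma S1.

For each fixed $C$ in the set defining $\Pi_*$, Gaussian second moments give
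$$
\mathbb E|\log\ell+L\rho|\le n^{1/2}\|C-C_0\|+n^{1/2}\|C-C_0\|^2+1=O\{(srL)^{1/2}\}=o(sL).
$$
Apply Jensen's inequality under the normalized $\Pi_*$, and then Markov's inequality. With probability tending to one,
$$
\int\ell\,d\Pi\ge e^{-o(sL)}Z\ge e^{-o(n)}.\tag{S3}
$$

**Step 2: the irrelevant predictors.** Let $P_S$ project onto the column space of $X_S$, and put $\zeta=10(q\log n/n)^{1/2}$. By result 2 and the law of large numbers, with probability tending to one,
$$
\|X_S^{\mathrm T}X_S/n-I\|_{\rm op}\le10(s/n)^{1/2},\quad\|P_SE\|^2\le2sq,\quad\|E\|_{\rm op}^2\le n(1+\zeta).
$$
Fix such $(X_S,E)$, and let $\mathbb E'$ denote expectation over $X_{S^c}$.

Put $R=E-X_SD$, $V=P_SR$ and $\beta=\alpha(1-\alpha)/2$. Then
$$
\ell e^{\beta\|W\|^2}=e^{\alpha(\|P_SE\|^2-\|V\|^2)/2}\;e^{\langle R,\alpha W\rangle-\|\alpha W\|^2/2}.
$$
The rows of $\alpha W$ are independent $\mathrm N(0,\Omega)$, where $\Omega=\alpha^2C_{S^c}^{\mathrm T}C_{S^c}$. Let $u_1\ge\dots\ge u_q$ be the eigenvalues of $\Omega(I+\Omega)^{-1}$. The logarithm of the expectation of the second factor is
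$$
\frac n2\sum_i\log(1-u_i)+\frac12\operatorname{tr}\{R^{\mathrm T}R\,\Omega(I+\Omega)^{-1}\}.
$$
We have $R^{\mathrm T}R\preceq n(1+\zeta)I+V^{\mathrm T}V$. The function $\varphi(u)=-\log(1-u)-u$ is at least $u^2/2$, so $\zeta u\le\varphi(u)/2+\zeta^2$. As $nq\zeta^2=o(sL)$, it follows that
$$
\log\mathbb E'(\ell e^{\beta\|W\|^2})\le o(sL)-\frac n4\varphi(u_1)-\frac{\alpha-u_1}2\|V\|^2.\tag{S4}
$$

Fix $\theta\in(0,1/5)$. From $\|V\|^2\ge(1-\theta)\|X_SD\|^2-\|P_SE\|^2/\theta$ we get
$$
\alpha\|V\|^2/2\ge(1-2\theta)L\rho-o(sL).
$$
Write $\omega=\|C_{S^c}\|_{\rm op}^2$. If $\omega\le\theta$, then $u_1\le\alpha\theta$, and so
$$
\mathbb E'(\ell e^{\beta\|W\|^2})\le e^{o(sL)-(1-3\theta)L\rho}.\tag{S5}
$$
If $\omega>\theta$, apply (S4) with power one to $\ell_1=\ell^{1/\alpha}$. For some $c=c(\theta)>0$,
$$
\mathbb E'\ell_1\le e^{o(sL)}(1+\omega)^{-cn}\exp[-L\rho/\{2(1+\omega)\}].
$$
Jensen's inequality gives $\mathbb E'\ell\le(\mathbb E'\ell_1)^\alpha$. For $\alpha<1$, Hölder's inequality gives $\mathbb E'(\ell\|W\|^2)\le O(nq\omega)(\mathbb E'\ell_1)^\alpha$. Therefore, uniformly over $\omega>\theta$, and for some $c'>0$,
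$$
\mathbb E'\{(1+\rho+\omega+\beta\|W\|^2)\ell\}\le e^{-c'n}.\tag{S6}
$$
Bounds (S5) and (S6) also show that $\overline C$ exists with probability tending to one.

**Step 3: the global scales.** Put $\sigma_h=\kappa\tau_h\|a_h\|$. If $\omega\le\theta$, every row of $\kappa C_{S^c}$ has norm at most $\kappa$. Condition on all prior variables except $(\xi_{jh})_{j\notin S}$, for one $h$. The components of these rows along $a_h$ are then independent translates of $\sigma_h\xi_{jh}$. The horseshoe density is symmetric and unimodal, so result 1 gives
$$
\Pi(\omega\le\theta,\ \sigma_h>n^3/p)\le\operatorname{pr}(|\xi|\le p/n^2)^{p-s}\le e^{-cn^2}.
$$
Let $\mathcal C=\{\omega\le\theta,\ \max_h\sigma_h\le n^3/p\}$. Combining the last bound with (S3), (S5) and (S6) yields
$$
\int_{\mathcal C^c}(1+\rho+\beta\|W\|^2)\,d\Pi_{n,\alpha}=o_P(1).\tag{S7}
$$

Now $M=\sum_h\sigma_h\xi_{Sh}(a_h/\|a_h\|)^{\mathrm T}$, and the directions are uniform and independent of the scales. Multiply each direction by an independent radius that makes it uniform on $\{1\le\|a\|\le2\}$, and divide $\sigma_h$ by that radius. This shell has at least half the volume of the ball.

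Thresholding produces a matrix within $1/n$ of $M$. By the first comparison above, its law restricted to $\{\max_h\sigma_h\le n^3/p\}$ is at most $e^{o(sL)}$ times the law of $M$ under $Q$. Also $1+\rho\le e^{\theta L\rho}$, and the thresholded error $\rho^\circ$ satisfies $\rho\ge(1-\theta)\rho^\circ-1$.

Let $U$ be any deterministic sequence of Borel sets, and $U^+$ its open 1-neighbourhood. By (S3), (S5) and Markov's inequality, with probability tending to one,
$$
\int_{\mathcal C\cap\{M\in U\}}(1+\rho)e^{\beta\|W\|^2}\,d\Pi_{n,\alpha}\le e^{o(sL)}\int_{M\in U^+}e^{5\theta L\rho}\,dG.\tag{S8}
$$

**Step 4: conclusion.** Suppose $\{\rho>t\}$ is negligible and $\liminf t/s>0$. Take $\theta$ small. Equations (S7) and (S8) with $U=\{\rho^{1/2}>t^{1/2}+1\}$ give
$$
\int\rho\,d\Pi_{n,\alpha}\le\{1+o_P(1)\}t.
$$
With $U$ the whole space, the right side of (S8) is at most $e^{6\theta Lt}$. Jensen's inequality then gives $\beta\int_{\mathcal C}\|W\|^2\,d\Pi_{n,\alpha}\le7\theta Lt$. As $\theta$ is arbitrary, (S7) implies
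$$
\int\|W\|^2\,d\Pi_{n,\alpha}=o_P(Lt)\qquad(\alpha<1).\tag{S9}
$$
Since $\|X_SD\|^2=\{1+o(1)\}2L\rho/\alpha$ uniformly in $D$, part (a) follows from Minkowski's inequality.

For (b), take $U=\{\|M\|>\epsilon\|M_0\|+1\}$ in (S8). Using (S7) and $\|M\|\le\|M_0\|+\rho^{1/2}$, we obtain
$$
\|\kappa\overline C_S\|\le\{\epsilon+o_P(1)\}\|M_0\|.
$$
The set $\{\rho>4\|M_0\|^2\}$ is also negligible. For $\alpha<1$, (S9) therefore gives $\|X_{S^c}\overline C_{S^c}\|^2=o_P(L\|M_0\|^2)$. The triangle inequality proves (b). ∎

### S.3 Inserting a codebook

In this section $k\to\infty$ and $r^2\log k=o(k)$, so $\lambda\ge(\log k)/2$. Put $m=\lfloor k/(r\log^2k)\rfloor$.

**Lemma S3.** *Fix $\eta>0$. The vectors $e_1,\dots,e_r$ can be split into $\nu$ blocks of size at most $d\le r$, with $\nu d\le2r$, so that the following holds. There is $\gamma$, bounded away from zero, with $s\nu\le(1+\eta)\gamma\psi$. For every $R\in\mathbb R^{s\times q}$ there are unit vectors $g_h$, with $m$ in the span of each block, and coefficients $|\Delta_{jh}|\le\|R\|$, with at most $\nu$ nonzero for each $j$, such that*
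$$
\sum_j\Big\|PR^{(j)}-\sum_h\Delta_{jh}g_h\Big\|^2\le(1-\gamma)\|R\|^2.
$$

*Proof.* Let $K$ be a large constant. Set $d=r$ if $r\le K^2\lambda$, and $d=\lceil K\lambda\rceil$ otherwise. Put $\nu=\lceil r/d\rceil$. Then
$$
\frac{s\nu}{1-e^{-2\lambda/d}}\le(1+2/K)^2\psi.\tag{S10}
$$
This is immediate when $d=r$. Otherwise use $\nu d\le(1+2/K)r$, the inequality $x/(1-e^{-x})\le1+x$, and (2).

Since $d=O(\log k)$,
$$
t:=(2d\log k/m)^{2/d}=\exp[-\{2+o(1)\}\lambda/d].
$$
In a block of dimension $d'\ge2$, the squared sine of the angle between a fixed vector and a uniform direction has the $\mathrm{Beta}\{(d'-1)/2,1/2\}$ law. It is at most $t$ with probability at least
$$
\frac{2t^{(d'-1)/2}}{\pi(d'-1)}\ge\frac{t^{d/2}}{2d}=\frac{\log k}m.
$$
For $d'=1$ the sine is zero.

Draw $m$ independent directions in each block. Project each block component of each row onto the best direction. The expected fraction of squared norm left over is at most $t+1/k$, so some choice of directions achieves this. Take
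$$
\gamma=1-t-1/k=\{1+o(1)\}(1-e^{-2\lambda/d}),
$$
and apply (S10). ∎

**Lemma S4.** *For every $\eta>0$, the set $\{\rho>(1+3\eta)\psi\}$ is negligible.*

The proof maps factorizations with large error to factorizations of much greater total weight. It first frees $r$ lightly used columns to hold a basis. It then stores each codeword in an occupied column, whose old content remains recoverable by subtracting at most $d$ basis vectors. This kind of cancellation is familiar from border rank (Bini et al., 1980).

*Proof.* **Step 1: partition.** Define column weights
$$
w_h=\sum_{j:b_{jh}\ne0}\{1+L^{-1}\log(1+|b_{jh}|)\},
$$
and write $w(H)=\sum_{h\in H}w_h$ and $w=\sum_hw_h$. We have
$$
\int e^{Lw/2}\,dQ=\{1+O(p^{-1/2})\}^{sk}\le2.
$$
By Lemma S1, the region where $w>4sr$ or $\rho>3sr$ therefore contributes at most $e^{-srL/2}$ to $\int e^{cL\rho}\,dG$, for any $c\le1/3$.

Partition the rest of $\{\rho>(1+3\eta)\psi\}$ according to:

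- the support $\Gamma$ of $B$;
- the set $H_0$ of the $r$ lightest columns and the set $H_1$ of the next $\nu m$;
- the nearest point $R_0$ to $M_0-BA^{\mathrm T}$ in a minimal $1/n$-net of the ball of radius $(3sr)^{1/2}$.

Break ties by a fixed rule. There are $e^{o(sL)}$ pieces. On each piece $\mathcal P$ we have $|\rho-\rho_0|\le1$, where $\rho_0=\|R_0\|^2$. Also $w(H_0)\le4sr^2/k$ and $w(H_1)\le4sr(r+\nu m)/k$. By (2),
$$
r\,w(H_0)+2d\,w(H_1)\le\frac{12sr^3}k+\frac{16sr}{\log^2k}=o(\psi).\tag{S11}
$$

Fix a nonempty piece and relabel so that $H_0=\{1,\dots,r\}$. Apply Lemma S3 to $R_0$, indexing the codewords by $H_1$, and write $g_{hl}=\langle g_h,e_l\rangle$. Let $J$ be the set of rows in which $\Gamma$ meets $H_0$, so that $|J|\le w(H_0)$.

Let $x$ collect the columns $a_h$ with $h\notin H_0$ and the nonzero entries of $B$ outside the rows $J$. Call these entries *retained*. The other free coordinates on the support $\Gamma$ have total mass at most one. By Fubini's theorem, they can be fixed so that the resulting section $\mathcal X$ of $\mathcal P$ has measure at least $Q(\mathcal P)$ under the remaining factors of $Q$.

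**Step 2: the map.** Put $\varepsilon=n^{-5}$. For $x\in\mathcal X$, let $\tilde a_h=Pa_h+\varepsilon(I-P)a_h$. For $y_l\in[0,\varepsilon]^q$, define
$$
a_l'=e_l+y_l\quad(l\in H_0),\qquad a_h'=\varepsilon\tilde a_h+\sum_{l\le r}g_{hl}a_l'\quad(h\in H_1),
$$
and $a_h'=\tilde a_h$ otherwise. All these vectors have norm at most 2.

For $j\in J$, put $b_{jl}'=\langle M_0^{(j)},e_l\rangle$ for $l\in H_0$, and set the other entries of the row to zero. For $j\notin J$, put
$$
b_{jl}'=-\varepsilon^{-1}\sum_{h\in H_1}b_{jh}g_{hl}\quad(l\in H_0),\qquad b_{jh}'=\varepsilon^{-1}b_{jh}+\Delta_{jh}\quad(h\in H_1),
$$
and leave the other entries unchanged. However large the entries of $B$ are, we have the exact identity
$$
\sum_hb_{jh}'a_h'=\sum_{h\notin H_0}b_{jh}\tilde a_h+\sum_{h\in H_1}\Delta_{jh}a_h'\qquad(j\notin J).\tag{S12}
$$

Outside the retained positions, $B'$ can be nonzero only at these *new* positions:

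1. the $r|J|$ positions in $J\times H_0$;
2. at most $s\nu$ positions $(j,h)\notin\Gamma$ with $j\notin J$, $h\in H_1$ and $\Delta_{jh}\ne0$;
3. positions $(j,l)$ with $j\notin J$ and $l\in H_0$, such that $(j,h)\in\Gamma$ for some $h\in H_1$ whose block contains $e_l$.

Add a separate variable in $[0,\varepsilon]$ at each new position. Let $y$ collect these variables and the $y_l$.

For $h\in H_1$ we have $\|a_h'-g_h\|\le3n\varepsilon$. Write $R=M_0-BA^{\mathrm T}$. By (S12), row $j\notin J$ of the new residual is within $O(n^3\varepsilon)$ of $PR^{(j)}-\sum_h\Delta_{jh}g_h$. Its rows in $J$ have norm $O(n^3\varepsilon)$. Since $\|R-R_0\|\le1/n$, Lemma S3 shows that the new error satisfies
$$
\rho'\le(1-\gamma)\rho_0+1.\tag{S13}
$$

**Step 3: the measure of the image.** The map from $(x,y)$ to $A'$ and the retained and new entries of $B'$ is affine between spaces of equal dimension. Order the inputs as the $y_l$, the $a_h$, the retained entries, and the rest of $y$. The map is then block triangular, with determinant at least $\varepsilon^{2qk}$. The range of $y$ has volume at least $\varepsilon^{qr+sk}$.

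It remains to compare densities. Each of the $r$ new columns of $A'$ has density at least $4^{-q}$. A retained entry satisfies $1+b'^2\le n^{O(1)}(1+b^2)$. A new entry of type 1 or 2 has density at least $n^{-O(1)}/p$. For type 3,
$$
p(1+b_{jl}'^2)\le\varepsilon^{-2}\prod_h\{p(1+|b_{jh}|)\}^2,
$$
where the nonempty product is over the indices $h$ that qualify in its definition. Each entry $(j,h)$ occurs in at most $d$ such products. Changing variables and using (S11), we find that the image has $Q$-measure at least
$$
Q(\mathcal P)\exp[-L\{s\nu+o(\psi)\}].
$$

By (S13), $Z$ is at least this quantity times $e^{-L\{(1-\gamma)\rho_0+1\}}$. Consequently,
$$
\int_{\mathcal P}e^{cL\rho}\,dG\le\exp[-L\{(\gamma-c)\rho_0-s\nu-o(\psi)\}].
$$
Here $\rho_0\ge(1+3\eta)\psi-1$ and $s\nu\le(1+\eta)\gamma\psi$. For a small fixed $c$, the right side is at most $e^{-\gamma\eta L\psi}$, uniformly over the pieces. Summing over the $e^{o(sL)}$ pieces completes the proof. ∎

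### S.4 Concentration near zero

**Lemma S5.** *Fix $\eta\in(0,1/2]$ and $\epsilon>0$. If $M_0$ satisfies (3) and $\liminf\|M_0\|^2/s>0$, then $\{\|M\|^2>(8\epsilon/\eta)\|M_0\|^2\}$ is negligible.*

*Proof.* Apply (3) to $(1-\eta)B$ and divide by $1-\eta$. This gives
$$
\|M_0\|^2-\rho+\eta\|M\|^2\le\|B\|_0+4\epsilon\|M_0\|^2.
$$
Since $Z\ge e^{-L\|M_0\|^2}$ and $\int p^{\|B\|_0}\,dQ=(1+\pi)^{sk}$,
$$
\int e^{\eta L\|M\|^2}\,dG\le e^{4\epsilon L\|M_0\|^2+o(sL)}.
$$
On the stated set, $c\rho\le\eta\|M\|^2/4$ for a small fixed $c$. The integral of $e^{cL\rho}$ over it is therefore at most $e^{-2\epsilon L\|M_0\|^2+o(sL)}$. ∎

## References

Akçakaya, M. and Tarokh, V. (2007). Performance bounds on sparse representations using redundant frames. arXiv:cs/0703045.

Alquier, P. (2013). Bayesian methods for low-rank matrix estimation: short survey and theoretical study. In *Algorithmic Learning Theory*. Springer.

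Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bai, R. and Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global-local shrinkage priors. *J. Multivariate Anal.* 167.

Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika* 98.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Bini, D., Lotti, G. and Romani, F. (1980). Approximate solutions for the bilinear form computational problem. *SIAM J. Comput.* 9.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Chakraborty, A., Bhattacharya, A. and Mallick, B. K. (2016). Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. arXiv:1612.00877.

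Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30.

Mauri, L. and Dunson, D. B. (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.

She, Y. (2017). Selective factor extraction in high dimensions. *Biometrika* 104.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.

Sulam, J., You, C. and Zhu, Z. (2020). Recovery and generalization in over-realized dictionary learning. arXiv:2006.06179.

Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inform. Theory* 60.

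Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhang, R. and Ghosh, M. (2019). Ultra high-dimensional multivariate posterior contraction rate under shrinkage priors. arXiv:1904.04417.
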